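# The Price of Anarchy of SCALE in Affine Mixed-Autonomy Networks: Exact for Degree of Asymmetry at Least 1/25

Claude

*Autonomous unpublished manuscript*

**Abstract.** On roads shared by autonomous and human-driven cars, a planner may route the autonomous cars while human drivers respond selfishly. We study the SCALE strategy in networks with arbitrary geometry, affine latencies, and the same autonomy fraction $\alpha\in(0,1)$ on every origin/destination pair. On each link, an autonomous car causes between $\mu\in(0,1)$ and $1$ times the congestion of a human-driven car. Kolarich and Mehr gave an upper bound on the price of anarchy of SCALE, which is infinite for small $\mu$, and left its tightness open. We determine the worst-case price of anarchy exactly on a region that contains every $\alpha$ and every $\mu\ge1/25$. The answer is given by a convex program in four variables, and it has a closed form on an explicit subregion. For all $\alpha$ and $\mu$, we prove a finite bound strictly below the earlier one, and we show that the worst case is within absolute constant factors of $1+\min\{\alpha^{3/2}/\sqrt\mu,\ (1-\alpha)/\mu\}$.

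## I. Introduction

Autonomous and human-driven cars are likely to share roads for many years. The two classes load a road differently, because autonomous cars can travel in platoons, with reported capacity gains of up to a factor of three [2]. These gains do not automatically reduce delay. Under selfish routing, added autonomy can worsen congestion [3], and the price of anarchy can exceed its value for a single vehicle class [4], [5].

One remedy is Stackelberg routing, in which a planner routes part of the traffic and the rest responds selfishly [6], [7]. A standard strategy is SCALE, which routes a scaled copy of the optimal flow. For a single vehicle class in general networks, it was analyzed in [8], [9]. Altruistic autonomous cars were studied on parallel roads in [10], and with latencies that depend only on total flow in [11]. The closest work is that of Kolarich and Mehr [1], who extended SCALE to mixed autonomy and bounded its price of anarchy in terms of the autonomy fraction $\alpha$ and the minimum degree of asymmetry $\mu$. To our knowledge, theirs is the best published bound for this problem.

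In this paper, we work in the setting of [1], with affine latencies and a common autonomy fraction on all origin/destination (O/D) pairs. For $\alpha,\mu\in(0,1)$, we prove the following.

- We find the exact worst-case price of anarchy on a region that includes all $\alpha$ whenever $\mu\ge1/25$. This covers capacity gains of up to 25-fold.
- We strictly improve the bound of [1] at every $(\alpha,\mu)$. For example, at $(1/2,1/3)$ the bound $2$ becomes the exact value $1.567\ldots$, and at $(1/4,1/9)$ an infinite bound becomes the exact value $1.607\ldots$.
- We determine the worst case within absolute constant factors for all $(\alpha,\mu)$.

For some pairs with $\mu<1/25$, we do not determine the exact value.

Section II defines the game, and Section III recalls the known bounds and outlines our method. Section IV contains the results and proofs. Section V concludes.

## II. Mixed-Autonomy Routing Games

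A network is a directed graph with link set $\mathcal L$ and finitely many O/D pairs. Pair $w$ has demand $r_w$ and may use every simple path from its origin to its destination. Fix $\alpha,\mu\in(0,1)$, and write
$$\bar\alpha=1-\alpha,\qquad \sigma=\sqrt\mu .$$
An autonomous flow $f^a$ is feasible if it routes $\alpha r_w$ for every pair $w$. A human flow $f^h$ is feasible if it routes $\bar\alpha r_w$. Link $l$ has latency
$$e_l(f^a_l,f^h_l)=a_lf^a_l+h_lf^h_l+b_l,\qquad 0\le\mu h_l\le a_l\le h_l,\quad b_l\ge0 .$$
We allow constant links, for which $a_l=h_l=0$. The model in [1] requires positive slopes, and Remark 1 shows that this does not affect our results. The social cost is
$$C(f^a,f^h)=\sum_{l\in\mathcal L}(f^a_l+f^h_l)\,e_l(f^a_l,f^h_l).$$
We write $(x,y)$ for a feasible pair of autonomous and human flows that minimizes $C$, and we set $o=x+y$.

**Definition 1.** Given a feasible autonomous flow $s$, a feasible human flow $t$ is *induced* by $s$ if it uses only shortest paths for the link latencies $e_l(s_l,t_l)$.

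Induced flows are the minimizers of the convex function $\sum_l\int_0^{t_l}e_l(s_l,z)\,dz$. Hence they exist, and they all give the same link latencies and the same social cost.

**Definition 2** ([1])**.** The mixed-autonomy *SCALE* strategy is $s=\alpha(x+y)$. Its price of anarchy is $C(s,t)/C(x,y)$, where $t$ is induced by $s$.

We denote by $\rho(\alpha,\mu)$ the supremum of this ratio over all instances with $C(x,y)>0$ and all optima $(x,y)$.

## III. Prior Work

With one vehicle class and affine latencies, the price of anarchy of selfish routing is $4/3$ [12]. SCALE improves this to at most
$$\frac{v_0^2}{2v_0-1},\qquad\text{where } v_0:=1+\sqrt{\bar\alpha}, \tag{1}$$
as shown in [8], [9]. When two classes both route selfishly and $\mu>1/4$, the price of anarchy is at most $4\mu/(4\mu-1)$ [4].

Kolarich and Mehr adapted the $\lambda$-approach of [9]. After a change of variable, their Theorem 1 evaluates the bound
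$$\rho(\alpha,\mu)\le\rho_{\rm KM}(\alpha,\mu):=\min\Big\{\frac{\lambda}{1-\omega(\lambda)}:\ 0<\lambda\le1,\ \omega(\lambda)<1\Big\},$$
where
$$\omega(\lambda)=\max\Big\{\frac{1-\lambda}{\alpha},\ \sup_{z\ge1}\frac{1-\lambda/z}{\alpha+\mu(z-\alpha)}\Big\}. \tag{2}$$
This bound is infinite when $\alpha\le(1-2\sigma)/(1-\mu)$.

Their argument compares the induced flow with the single alternative $\bar\alpha(x+y)$, and it uses only the feasibility of $(x,y)$. We proceed as follows.

1. Compare the induced flow with $x$ and with $y$ separately, and add a first-order optimality condition for $(x,y)$.
2. Combine these three inequalities, link by link, using multipliers.
3. Obtain the multipliers from a convex program in four variables.
4. Turn a solution of that program into a family of networks.

Reading upper bounds from dual solutions and instances from primal solutions is an established method; see Bilò [13]. Cyclic lower-bound instances are also standard [14]. An additional difficulty here is that SCALE is defined from a true optimum of the nonconvex cost $C$, so each instance needs a certificate of global optimality.

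## IV. Mixed-Autonomy Stackelberg Routing

We present the propositions in the order of the steps above and then collect them in Theorem 1. Throughout, $s=\alpha o$, the flow $t$ is induced by $s$, and $\langle f,g\rangle=\sum_lf_lg_l$. We abbreviate $e_l=e_l(s_l,t_l)$. The marginal social cost of autonomous flow at the optimum is
$$M_l=2a_lx_l+(a_l+h_l)y_l+b_l .$$

**Proposition 1.** In every instance,
$$\langle e,t\rangle\le\langle e,y\rangle,\qquad \alpha\langle e,t\rangle\le\bar\alpha\langle e,x\rangle,\qquad \bar\alpha\langle M,x\rangle\le\alpha\langle M,y\rangle . \tag{3}$$

*Proof.* Both $y$ and $(\bar\alpha/\alpha)x$ are feasible human flows, and $t$ uses only shortest paths. This gives the first two inequalities. The flow $(\alpha/\bar\alpha)y$ is a feasible autonomous flow, so the derivative of $C(\cdot,y)$ at $x$ in the direction $(\alpha/\bar\alpha)y-x$ is nonnegative. This gives the third. ∎

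**Proposition 2.** Let $K,T\ge0$ and $p,q\in\mathbb R$, and put $\theta=\alpha p+\bar\alpha q-\bar\alpha K$. Suppose that
$$p\le1+\bar\alpha T,\qquad q\le1-\alpha T, \tag{4}$$
$$p\le\frac{1+2\bar\alpha T}{z}+\mu K(z-\alpha),\qquad q\le\frac{1-2\alpha T}{z}+K(z-\alpha)\qquad\text{for all }z\ge\alpha, \tag{5}$$
$$\theta>0,\qquad p\ge\alpha\theta,\qquad q\ge\alpha\theta. \tag{6}$$
Then $\rho(\alpha,\mu)\le1/\theta$.

*Proof.* Put $X=\langle e,x\rangle/\alpha$, $Y=\langle e,y\rangle/\bar\alpha$ and $Z=\langle e,t\rangle/\bar\alpha$. Then $C(s,t)=\alpha^2X+\alpha\bar\alpha Y+\bar\alpha Z$, and $Z\le\min\{X,Y\}$ by (3). By (6),
$$\theta C(s,t)\le\theta C(s,t)+\alpha(p-\alpha\theta)(X-Z)+\bar\alpha(q-\alpha\theta)(Y-Z)=\langle e,\,px+qy-Kt\rangle .$$
By the third inequality in (3), it now suffices to prove on each link, with the index dropped, that
$$e\,(px+qy-Kt)\le o\,(ax+hy+b)+TM(\bar\alpha x-\alpha y). \tag{7}$$

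The terms containing $b$ satisfy (7) by (4), so we may take $b=0$. If $o=0$, the left side is nonpositive and the right side is zero. If $h=0$, both sides are zero. Otherwise, the left side equals
$$x\,e\,(p-Kt/o)+y\,e\,(q-Kt/o).$$

For the first term, let $z=\alpha+ht/(ao)$. Then $e=aoz$ and $t/o\ge\mu(z-\alpha)$, so (5) gives
$$e\,(p-Kt/o)\le(1+2\bar\alpha T)\,ao .$$
For the second term, let $z=\alpha+t/o$, so that $e\le hoz$. Since $q>0$, evaluating (5) at $\alpha$ shows that $1-2\alpha T>0$. Hence
$$e\,(q-Kt/o)\le e\,(1-2\alpha T)/z\le(1-2\alpha T)\,ho .$$

The left side of (7) is therefore at most $o(ax+hy)+2To(\bar\alpha ax-\alpha hy)$. Inequality (7) follows from the identity
$$\big(2ax+(a+h)y\big)(\bar\alpha x-\alpha y)-2o(\bar\alpha ax-\alpha hy)=(h-a)\,y\,(x+\alpha o)\ge0 .\qquad∎$$

To choose the multipliers, we introduce the program
$$\Gamma(\alpha,\mu):=\max\ \ \alpha\xi\Big(1-\frac1u\Big)+\bar\alpha\eta\Big(1-\frac1v\Big) \tag{8}$$
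over $\xi,\eta\in[0,1]$ and $u,v\ge\alpha$, subject to
$$\mu\alpha\xi(u-\alpha)+\bar\alpha\eta(v-\alpha)\le\bar\alpha, \tag{9}$$
$$\xi\Big(\frac2u-1\Big)\le\eta\Big(\frac2v-1\Big). \tag{10}$$

The program describes a network in which every path has latency $1$ under SCALE. The variables $\xi$ and $\eta$ are the parts of this latency caused by congestion on the optimal autonomous and human routes. The variables $u$ and $v$ are the ratios of these parts to their values at the optimum. Constraint (9) says that there are enough human drivers to cause this congestion. Constraint (10) is the optimality condition in (3).

We also need the quantities
$$v_1=\alpha\sigma+\frac{\bar\alpha}{\alpha\sigma},\qquad v_*=\min\{v_0,v_1\},$$
$$Q(z)=(1+\alpha)(2\sigma z-\alpha\mu)-\alpha(z^2-1),\qquad R(z)=\frac{z^2}{\alpha(2\sigma z-\alpha\mu)+\bar\alpha(z^2-1)} .$$
The concave quadratic $Q$ is positive at $\alpha\sigma$ and at $1$. Let $v_2>1$ be its larger root. We call $(\alpha,\mu)$ **regular** if $v_*\le v_2$. Since $v_*>\alpha\sigma$, this is equivalent to $Q(v_*)\ge0$.

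Two identities will be used repeatedly. First, $v_0^2+\alpha=2v_0$ gives
$$1-\frac1z-k(z-\alpha)=-\frac{(z-v_0)^2}{zv_0^2}+(v_0^{-2}-k)(z-\alpha). \tag{11}$$
For $k>0$, the maximum of (11) over $z\ge\alpha$ therefore has the sign of $v_0^{-2}-k$. Second, the choice
$$T=0,\qquad K=\kappa^{-2},\qquad p=\frac{2\sigma\kappa-\alpha\mu}{\kappa^2},\qquad q=1 \tag{12}$$
gives
$$\theta=1/R(\kappa),\qquad p-\alpha\theta=\bar\alpha\,Q(\kappa)/\kappa^2. \tag{13}$$

**Proposition 3.** Every pair with $\mu\ge1/25$ is regular. Every regular pair satisfies
$$\alpha\sigma(v_0-\alpha\sigma)+\bar\alpha(v_0-\alpha)>\bar\alpha. \tag{14}$$

*Proof.* Let $c=\sqrt{\bar\alpha}$. Since $\alpha=(1-c)v_0$,
$$Q(v_0)/v_0=(2-c^2)\big(2\sigma-(1-c)\sigma^2\big)-c(1-c)(2+c). \tag{15}$$
This is increasing in $\sigma\in(0,1)$, and at $\sigma=1/5$ it equals $(24c^3+16c^2-48c+18)/25$. The tangent to $c^3$ at $0.6$ gives $c^3\ge1.08c-0.432$. The numerator is thus at least $16(c-0.69)^2+0.0144>0$. Hence $v_*\le v_0\le v_2$ whenever $\mu\ge1/25$.

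Now suppose that (14) fails, that is, $\alpha\sigma(v_0-\alpha\sigma)\le\bar\alpha(\alpha-c)$. Then $v_0<v_1$, so $v_*=v_0$. Also $c<\alpha=1-c^2$, so $c<2/3$. Since $\alpha-c\le\alpha(1-c)$, we have
$$\sigma(v_0-\alpha\sigma)\le c^2(1-c).$$
As $v_0-\alpha\sigma\ge c$, this gives $\sigma\le c$. Then $v_0-\alpha\sigma\ge1$, and so $\sigma\le c^2(1-c)$. By (15),
$$Q(v_0)/v_0<4\sigma-c(1-c)(2+c)\le c(1-c)(3c-2)<0 .$$
Hence the pair is not regular. ∎

The next proposition gives the upper bound, together with the properties of a maximizer that the lower bound will need.

**Proposition 4.** Let $(\alpha,\mu)$ be regular. Then $0<\Gamma<1$ and $\rho(\alpha,\mu)\le1/(1-\Gamma)$. Moreover, (8) has a maximizer with the following properties:

- (i) equality holds in (9);
- (ii) $\eta<\xi$, $u>1$ and $v<2$;
- (iii) $\pi:=1+(\eta/\xi)(2/v-1)$ satisfies $\pi<2/(\sigma u)$;
- (iv) $\xi=1$, or equality holds in (10).

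*Proof.* Use the variables $\xi$, $\xi'=\xi/u$, $\eta$ and $\eta'=\eta/v$. Their domain is convex and bounded, and the objective and (10) are linear in them. The left side of (9) becomes
$$\mu\alpha(\xi^2/\xi'-\alpha\xi)+\bar\alpha(\eta^2/\eta'-\alpha\eta).$$
This is convex and lower semicontinuous, with the conventions $0/0=0$ and $r/0=\infty$ for $r>0$. The feasible set is therefore compact, the maximum is attained, and $\Gamma<1$. The point with $\xi=0$, $v=3/2$ and small $\eta>0$ satisfies (9) and (10) strictly, and it shows that $\Gamma>0$.

A convex program with a strictly feasible point and finite value has Lagrange multipliers [15, §8.3]. Thus there are multipliers $K\ge0$ for (9) and $\alpha\bar\alpha T\ge0$ for (10) such that a maximizer satisfies complementary slackness and maximizes the Lagrangian
$$\bar\alpha K+\alpha\xi F(u)+\bar\alpha\eta G(v)$$
over $\xi,\eta\in[0,1]$ and $u,v\ge\alpha$. Here
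$$F(z)=1+\bar\alpha T-\frac{1+2\bar\alpha T}{z}-\mu K(z-\alpha),\qquad G(z)=1-\alpha T-\frac{1-2\alpha T}{z}-K(z-\alpha).$$
Let $F^+=\max\{0,\sup_{z\ge\alpha}F(z)\}$, and define $G^+$ in the same way. Then
$$\Gamma=\bar\alpha K+\alpha F^++\bar\alpha G^+,\qquad \xi F(u)=F^+,\qquad \eta G(v)=G^+. \tag{16}$$
In particular, $F^+>0$ forces $\xi=1$, and $\xi>0$ forces $F(u)=\max F\ge0$. The same holds for $G$, $\eta$ and $v$.

If $K=0$, letting $z\to\infty$ in $F$ and $G$ gives $\Gamma\ge1$, which is false. So $K>0$, and (i) holds. The value of $u$ is irrelevant when $\xi=0$, as is that of $v$ when $\eta=0$. We may therefore always take $u$ and $v$ to be the unique maximizers of $F$ and $G$:
$$u=\max\Big\{\alpha,\sqrt{\tfrac{1+2\bar\alpha T}{\mu K}}\Big\},\qquad v=\max\Big\{\alpha,\sqrt{\tfrac{\max\{0,\,1-2\alpha T\}}{K}}\Big\}.$$
Clearly $u\ge v$. Since $\Gamma>0$, we get $u>1$, and then the formulas give $u>v$.

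Set $p=1+\bar\alpha T-F^+$ and $q=1-\alpha T-G^+$. Then (4) and (5) hold, and $\theta=1-\Gamma\in(0,1)$ by (16). It remains to verify (6) and (ii)–(iv).

**Case 1: $T=0$.** Put $\kappa=K^{-1/2}$, so that $u=\kappa/\sigma$. By (11), $\max G$ has the sign of $\kappa-v_0$, and $\max F$ has the sign of $u-v_0$.

If $\eta>0$, then $u>v=\kappa\ge v_0$. If $\eta=0$, then $\xi>0$, and (10) gives $u\ge2>v_0$. In both cases $F^+>0$ and $\xi=1$. Property (i) now reads
$$\alpha\sigma(\kappa-\alpha\sigma)+\bar\alpha\eta(v-\alpha)=\bar\alpha. \tag{17}$$

By (14), this excludes $\eta=1$. Hence $G^+=0$ and $\kappa\le v_0$, with equality if $\eta>0$. Equation (17) also gives $\kappa\le v_1$, with equality if $\eta=0$. Therefore $\kappa=v_*$. The multipliers are those of (12), so (6) follows from (13) and regularity.

Properties (ii) and (iv) are now clear. If $\eta=0$, then $\pi=1<2/\kappa$. If $\eta>0$, then $\pi<2/v=2/\kappa$. Since $\kappa=\sigma u$, property (iii) holds.

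**Case 2: $T>0$.** Equality holds in (10), which gives (iv). We first show that $v<2$. If $\eta=0$, then $\xi>0$ and $u=2$, so $v<2$. If $\eta>0$ and $v\ge2$, then
$$F(v)-G(v)=T(1-2/v)+(1-\mu)K(v-\alpha)>0 .$$
As $G(v)\ge0$, this forces $\xi=1$. But then $\xi(2/u-1)<2/v-1\le\eta(2/v-1)$, which contradicts equality in (10).

So $v<2$. If $\xi=0$, equality in (10) gives $\eta=0$ and $\Gamma=0$, which is false. Hence $\xi>0$, and
$$\frac\eta\xi=\frac{2/u-1}{2/v-1}<1,\qquad \pi=\frac2u<\frac2{\sigma u}.$$
This proves (ii) and (iii).

Since $\eta<1$, we have $G^+=0$. The inequality $G(\alpha)\le0$ reads $\alpha T(2-\alpha)\le\bar\alpha$. Thus $q=1-\alpha T\ge\alpha\ge\alpha\theta$.

If $\xi<1$, then $F^+=0$ and $p\ge1\ge\alpha\theta$. If $\xi=1$, then $p=1+\bar\alpha T-F(u)\ge1/u$, while
$$\theta=\frac\alpha u+\bar\alpha\Big(1-\eta+\frac\eta v\Big)\le\frac\alpha u+\bar\alpha\pi=\frac{2-\alpha}{u}.$$
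Hence $\alpha\theta\le1/u\le p$, and (6) holds.

In both cases, Proposition 2 gives $\rho\le1/(1-\Gamma)$. ∎

For the lower bounds, we certify optimality with the convex function
$$\tilde C(f^a,f^h)=\sum_l\Big[\big(\sqrt{a_l}\,f^a_l+\sqrt{h_l}\,f^h_l\big)^2+b_l(f^a_l+f^h_l)\Big].$$
The *price* of a link for a vehicle class is the corresponding partial derivative of $\tilde C$. The price of a path is the sum of the prices of its links.

**Proposition 5.** Suppose that, in a feasible flow, no link with $a_l<h_l$ carries both classes, and each class of each O/D pair uses only its cheapest paths. Then this flow minimizes $C$.

*Proof.* By convexity, the flow minimizes $\tilde C$. The difference $C-\tilde C=\sum_l(\sqrt{h_l}-\sqrt{a_l})^2f^a_lf^h_l$ is nonnegative everywhere and vanishes at this flow. ∎

In the networks below, every O/D pair has its own origin, with no incoming links, and its own destination, with no outgoing links. Connecting links have latency zero unless stated otherwise.

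**Proposition 6.** If $(\alpha,\mu)$ is regular, then $\rho(\alpha,\mu)\ge1/(1-\Gamma)$.

*Proof.* Take the maximizer from Proposition 4, and let $\gamma=\eta/\xi\in[0,1)$. Constraint (10) says that $2/u\le\pi$, and (ii) gives $1\le\pi\le2/v$. We will use only (i), (ii) and the properties
$$\frac2u\le\pi<\frac{2}{\sigma u},\qquad\quad \xi=1\ \text{ or }\ u\le2. \tag{18}$$

We may assume that $\gamma$ is rational. Indeed, suppose it is not. If $2/u=\pi$, then $u\le2$; we raise $\gamma$ slightly to a rational number and lower $\xi$ as needed to keep (i). If $2/u<\pi$, then $\xi=1$; we move $\gamma$ slightly to a rational number and adjust $u$ to keep (i). Both changes preserve (ii) and (18), and they alter the objective by arbitrarily little.

*The network.* Write $\gamma=j/n$ with $n\ge2$, and let $N=n+1$. The network has one link $A$ and a directed ring on the nodes $\mathbb Z_N$. Put $\bar y=j\bar\alpha\xi/N$. Link $A$ and each ring link have the respective latencies
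$$\frac{\mu f^a+f^h}{\mu\alpha\xi u}\qquad\text{and}\qquad\frac{f^a+f^h}{nv\bar y}.$$

For each $i\in\mathbb Z_N$, there is a type I pair with demand $\xi/N$. If $\xi<1$, there is also a type II pair with demand $(1-\xi)/N$. Their routes are as follows.

- Both pairs have a route through $A$.
- Both have a *long route*, which enters the ring at $i$ and leaves it at $i+n$.
- The type I pair has a *short route*, which enters at $i$ and leaves at $i+j$ through a link of constant latency $1-\gamma$.
- The type II pair has a *direct link* of constant latency $1$.

There are no other simple O/D paths. If $j=0$, we omit the ring and the long routes, and the short route is a single link of latency $1$.

*The optimum.* Send the type I autonomous cars through $A$, the type I humans along their short routes, and all type II cars along their direct links. Link $A$ then carries $\alpha\xi$ autonomous cars, and each ring link carries $\bar y$ humans. The prices are:

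| Route | Autonomous | Human |
|---|---|---|
| through $A$ | $2/u$ | $2/(\sigma u)$ |
| long | $2/v$ | $2/v$ |
| short | $\pi$ | $\pi$ |
| direct | $1$ | $1$ |

By (18) and Proposition 5, this flow is optimal. Its cost is
$$\frac{\alpha\xi}{u}+\bar\alpha\xi\Big(\frac\gamma v+1-\gamma\Big)+1-\xi=1-\alpha\xi\Big(1-\frac1u\Big)-\bar\alpha\eta\Big(1-\frac1v\Big). \tag{19}$$

*The induced flow.* SCALE places $\alpha^2\xi$ on $A$ and $\alpha\bar y$ on each ring link. Send a human flow of total size $\mu\alpha\xi(u-\alpha)$ through $A$, and one of total size $\bar\alpha\eta(v-\alpha)$ along the long routes, with every pair splitting in the same proportion. By (i), this routes all humans.

Link $A$ now has latency $1$. Each ring link carries
$$\alpha\bar y+\frac nN\,\bar\alpha\eta(v-\alpha)=v\bar y,$$
so it has latency $1/n$. Every path therefore has latency $1$, and this human flow is induced. The total demand is $1$, so $C(s,t)=1$. Since (19) is arbitrarily close to $1-\Gamma$, the claim follows. ∎

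We next determine the order of $\rho$ without assuming regularity. The lower bounds use a mechanism that also appears in the two-road examples of [5]: a small human flow can slow down a link that is well suited to platoons.

**Proposition 7.** For all $\alpha,\mu\in(0,1)$, with $m=\min\{\alpha^{3/2}/\sigma,\ \bar\alpha/\mu\}$,
$$\max\{1,m/12\}\le\rho(\alpha,\mu)\le6+2m .$$

*Proof.* We begin with two upper bounds. Let $D=1+\alpha+\bar\alpha/\mu\ge2$, and take
$$T=0,\qquad K=\frac1{\mu D^2},\qquad p=q=\frac{2D-\alpha}{D^2}.$$
Then (4) holds, and (5) follows from the AM–GM inequality. Also $\theta=(D+1)/D^2\le p$, so (6) holds. Proposition 2 gives $\rho\le D\le2+\bar\alpha/\mu$.

For the second bound, scale the latencies so that $C(x,y)=1$, and write $\|f\|^2=\sum_lh_lf_l^2$. Then $\|y\|\le1$. Since $M_l\le2e_l(x_l,y_l)$, (3) gives
$$2\mu\|x\|^2\le\langle M,x\rangle\le\alpha\langle M,o\rangle\le2\alpha .$$
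We also have $e_l\le e_l(x_l,y_l)+h_lt_l$. By (3) and the Cauchy–Schwarz inequality,
$$\|t\|^2\le\langle e,t\rangle\le\langle e,y\rangle\le1+\|t\|,$$
so $\|t\|\le2$. Therefore
$$C(s,t)\le\alpha\langle e,x\rangle+2\langle e,y\rangle\le2+\alpha\|t\|\|x\|+2\|t\|\|y\|\le6+2\alpha^{3/2}/\sigma .$$

The bound $\rho\ge1$ is immediate. For the bound $\rho\ge m/12$, we consider two cases.

**Case 1: $\alpha\le1/2$.** Let $L=1/(5\sqrt{\mu\alpha})$. We show that $\rho\ge\alpha^2L/2=\alpha^{3/2}/(10\sigma)$. This is trivial if $L\le1$, so assume $L>1$, and put $\tau=\mu\alpha(2L-\alpha)$. Take a link $A$ with latency $(\mu f^a+f^h)/(2\mu\alpha)$ and a link $B$ with latency $L(f^a+f^h)/\tau$. There are three pairs.

- Pair 1 has demand $1$ and uses either $A$ or a link of constant latency $1$.
- Pair 2 has demand $\tau/\bar\alpha$ and uses either $A$ followed by $B$, or a link of constant latency $4L$.
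- Pair 3 has demand $2\tau$ and must use $B$.

Put the autonomous cars of pair 1 on $A$, and all other cars of pairs 1 and 2 on their constant links. The price of $A$ is $1$ for autonomous cars and $1/\sigma$ for humans. The price of $B$ is $4L$. By Proposition 5, this flow is optimal. Its cost is at most $1+12L\tau\le1+24\mu\alpha L^2<2$.

Under SCALE, move the humans of pair 2 onto $A$ and $B$. These links then have latencies $L$ and $3L$, so the human flow is induced. The autonomous flow on $A$ alone costs $\alpha^2L$, which proves the claim.

**Case 2: $\alpha>1/2$.** Let $u=\min\{2/\sigma,\ \bar\alpha/(\mu\alpha)\}$. Since $\alpha^2u\ge m/2$, it suffices to show that $\rho\ge\alpha^2u/6$. This is trivial if $u\le2$, so assume $u>2$, and put $d=\mu\alpha(u-\alpha)/\bar\alpha\in(0,1)$. Two pairs share a link $A$ with latency $(\mu f^a+f^h)/(\mu\alpha u)$. Their demands are $1-d$ and $d$, and they have alternative links of constant latency $2/u$ and $1$, respectively.

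Put all autonomous cars on $A$ and all humans on the constant links. The price of $A$ is $2/u$ for autonomous cars and $2/(\sigma u)\ge1$ for humans, so this flow is optimal. Its cost is at most $2/u+\bar\alpha d\le2/u+\mu u\le6/u$.

Under SCALE, move the humans of the second pair onto $A$. Its latency becomes $1$, so the human flow is induced. The autonomous flow on $A$ costs $\alpha^2$, which proves the claim. ∎

*Remark 1.* The lower bounds also hold when all slopes must be positive. In each network above, every path ends with a constant link that no other path uses. Add $\varepsilon(f^a+f^h)$ to every constant link. Then add nonnegative constants of order $\varepsilon$ to the final links, so that all path prices at the stated optimum rise by the same amount. By Proposition 5, that flow remains optimal. As $\varepsilon\to0$, a subsequence of the induced flows converges to an induced flow of the original network, and the cost ratios converge along it.

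We can now state the main result.

**Theorem 1.** Consider mixed-autonomy routing games with affine latencies, autonomy fraction $\alpha\in(0,1)$ on every O/D pair, and $\mu h_l\le a_l\le h_l$ on every link, where $\mu\in(0,1)$. The worst-case price of anarchy of SCALE satisfies the following.

**a)** If $v_*\le v_2$, and in particular whenever $\mu\ge1/25$, then
$$\rho(\alpha,\mu)=\frac1{1-\Gamma(\alpha,\mu)},$$
where $\Gamma$ is the value of the program (8)–(10).

**b)** If $2\sqrt\mu\le v_*\le v_2$, and in particular whenever $\alpha\le1/2$ and $1/25\le\mu\le2/3$, then
$$\rho(\alpha,\mu)=\frac{v_*^2}{\alpha(2\sqrt\mu\,v_*-\alpha\mu)+(1-\alpha)(v_*^2-1)} .$$

**c)** If $v_*>v_2$, then
$$\rho(\alpha,\mu)\le R(v_2)=\frac{(1+\alpha)\,v_2^2}{v_2^2-1}<\infty .$$

**d)** In all cases, with absolute implied constants,
$$\rho(\alpha,\mu)=\Theta\Big(1+\min\Big\{\frac{\alpha^{3/2}}{\sqrt\mu},\ \frac{1-\alpha}{\mu}\Big\}\Big).$$

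*Proof.* Part a) follows from Propositions 3, 4 and 6. Part d) follows from Proposition 7.

For b), take $\xi=1$, $u=v_*/\sigma\ge2$, $v=v_0$ and
$$\eta=\frac{\bar\alpha-\alpha\sigma(v_*-\alpha\sigma)}{\bar\alpha(v_0-\alpha)} .$$
If $v_*=v_1$, then $\eta=0$. Otherwise $v_*=v_0<v_1$, and $0<\eta<1$ by (14). Equality holds in (9), and (10) holds because $u\ge2>v$. By (11), this point maximizes the Lagrangian for $K=v_*^{-2}$ and $T=0$. It is therefore optimal, and
$$\Gamma=\bar\alpha K+\alpha F(u)=1-1/R(v_*).$$
For the stated range, note that $2\sigma\le v_1$ is equivalent to $\mu\le\bar\alpha/(\alpha(2-\alpha))$. Both this and $2\sigma\le v_0$ hold when $\alpha\le1/2$ and $\mu\le2/3$.

For c), use (12) with $\kappa=v_2\in(1,v_0)$. By (13), $p=\alpha\theta$, and hence $\theta=(1-v_2^{-2})/(1+\alpha)\in(0,1)$. This gives (4) and (6). The first inequality in (5) follows from AM–GM. The second follows from (11), because $K>v_0^{-2}$. Proposition 2 completes the proof. ∎

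**Corollary 1.** For all $\alpha,\mu\in(0,1)$, the value in Theorem 1 a) or the bound in Theorem 1 c), whichever applies, is strictly smaller than $\rho_{\rm KM}(\alpha,\mu)$.

*Proof.* We may assume that $\rho_{\rm KM}$ is finite. Let $\lambda$ attain it, and put $K=\omega(\lambda)/\lambda$ and $p=(1-\alpha\omega(\lambda))/\lambda$. Then $1/\rho_{\rm KM}=p-\bar\alpha K$, and (2) gives
$$p\le1,\qquad p\le\frac1z+\mu K(z-\alpha)\quad\text{for all }z\ge\alpha. \tag{20}$$

Suppose that the pair is regular. With $T=0$, (20) gives $F^+,G^+\le1-p$. By weak duality,
$$\Gamma\le\bar\alpha K+\alpha F^++\bar\alpha G^+\le1-1/\rho_{\rm KM}.$$
If equality held throughout, $(K,0)$ would be Lagrange multipliers with $F^+=G^+$. But Case 1 in the proof of Proposition 4 shows that all such multipliers satisfy $F^+>0=G^+$. Hence $1/(1-\Gamma)<\rho_{\rm KM}$.

Suppose that the pair is not regular. Taking $z=\alpha+\bar\alpha/\mu$ in (20) gives $\rho_{\rm KM}\ge\alpha+\bar\alpha/\mu$. On the other hand,
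$$\frac{\alpha}{R(v_2)}=\frac{2\sigma v_2-\alpha\mu}{v_2^2}\ge\frac{\sigma}{v_2}>\frac\sigma{v_1}.$$
Hence $R(v_2)<\alpha^2+\bar\alpha/\mu<\rho_{\rm KM}$. ∎

The table compares the earlier bound with the exact value, rounded to three decimals.

| $\alpha$ | $\mu$ | Bound of [1] | Exact value |
|---|---|---|---|
| 0.1 | 1/2 | 1.901 | 1.362 |
| 0.5 | 1/3 | 2.000 | 1.567 |
| 0.5 | 1/4 | 2.500 | 1.667 |
| 0.25 | 1/9 | $\infty$ | 1.608 |
| 0.5 | 1/25 | $\infty$ | 2.262 |
| 0.9 | 1/3 | 1.209 | 1.204 |

The first five rows use part b). The last row uses part a), with $(\xi,u,\eta,v)\approx(0.752,\,1.343,\,0.301,\,0.9)$ and $(K,T)\approx(1.696,\,0.101)$.

We close this section with the limiting cases.

**a.)** Fix $\mu$ and let $\alpha\to0$. Then $v_*\to2$ and $v_2\to\infty$, so Theorem 1 b) applies and gives
$$\frac1{\rho(\alpha,\mu)}=\frac34+\Big(\sqrt\mu-\frac78\Big)\alpha+O(\alpha^2).$$
Thus $\rho$ tends to the classical value $4/3$ for every $\mu$. The bound of [1] instead tends to $4\mu/(4\mu-1)$ when $\mu>1/4$, and it has no finite limit otherwise. For $\mu<49/64$, the expansion also shows that the worst case initially increases with $\alpha$.

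**b.)** Setting $\mu=1$ in the program recovers the single-class bound. The point $\xi=\eta=\sqrt{\bar\alpha}/v_0$, $u=v=v_0$ and the multipliers $K=v_0^{-2}$, $T=0$ both have value $\bar\alpha/v_0^2$. Hence $1/(1-\Gamma)$ equals (1).

**c.)** Fix $\alpha$ and let $\mu\to0$. By Theorem 1 d), $\rho$ is of order $\mu^{-1/2}$, whereas the bound of [1] is eventually infinite.

## V. Conclusion and Future Work

We studied SCALE in mixed-autonomy networks with affine latencies and a common autonomy fraction. We determined its worst-case price of anarchy exactly for all regular pairs, which include every $\alpha\in(0,1)$ when $1/25\le\mu<1$. For all $\alpha,\mu\in(0,1)$, we determined it within constant factors and showed that the bound of [1] is not tight.

The exact value for nonregular pairs remains open. It would also be useful to extend the analysis to nonlinear latencies, and to find the best guarantee that any Stackelberg strategy can achieve under mixed autonomy.

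## References

[1] M. Kolarich and N. Mehr, "Stackelberg routing of autonomous cars in mixed-autonomy traffic networks," arXiv:2204.10457, 2022.

[2] J. Lioris, R. Pedarsani, F. Y. Tascikaraoglu, and P. Varaiya, "Platoons of connected vehicles can double throughput in urban roads," *Transportation Research Part C*, vol. 77, 2017.

[3] N. Mehr and R. Horowitz, "How will the presence of autonomous vehicles affect the equilibrium state of traffic networks?" arXiv:1901.05168, 2019.

[4] D. A. Lazar, S. Coogan, and R. Pedarsani, "The price of anarchy for transportation networks with mixed autonomy," arXiv:1710.07867, 2017.

[5] D. A. Lazar, S. Coogan, and R. Pedarsani, "Routing for traffic networks with mixed autonomy," arXiv:1809.01283, 2018.

[6] Y. A. Korilis, A. A. Lazar, and A. Orda, "Achieving network optima using Stackelberg routing strategies," *IEEE/ACM Transactions on Networking*, vol. 5, 1997.

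[7] T. Roughgarden, "Stackelberg scheduling strategies," *SIAM Journal on Computing*, vol. 33, 2004.

[8] G. Karakostas and S. G. Kolliopoulos, "Stackelberg strategies for selfish routing in general multicommodity networks," *Algorithmica*, vol. 53, 2009.

[9] V. Bonifaci, T. Harks, and G. Schäfer, "Stackelberg routing in arbitrary networks," *Mathematics of Operations Research*, vol. 35, pp. 330–346, 2010.

[10] E. Bıyık, D. A. Lazar, R. Pedarsani, and D. Sadigh, "Altruistic autonomy: Beating congestion on shared roads," *Workshop on the Algorithmic Foundations of Robotics*, 2018.

[11] L. Yi and E. Wei, "Routing equilibrium in mixed-autonomy traffic networks with altruistic autonomous agents," arXiv:2605.23782, 2026.

[12] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, vol. 49, pp. 236–259, 2002.

[13] V. Bilò, "A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games," arXiv:1110.5439, 2011.

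[14] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, 2015.

[15] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.
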